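# Global Alignment Kernels Are Fast Exactly When They Are Positive Definite

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of evaluating normalized Global Alignment kernels with radial local kernels, on time series of length $N$ in fixed dimension and to inverse polynomial accuracy. When the kernel is positive definite in every dimension, $N^{3/2+o(1)}$ operations suffice for all inputs and bandwidths. Under the Orthogonal Vectors Hypothesis the exponent $3/2$ is optimal, and all other kernels in our class require $N^{2-o(1)}$ operations. We also settle Cuturi's conjecture on Laplace kernels $e^{-\lambda\|x-y\|^a}$. They lose positive definiteness, and become quadratically hard, at a critical exponent strictly between $1$ and $8/5$.

## 1. Introduction

Dynamic Time Warping (DTW) has two drawbacks for kernel methods: it does not yield a positive definite (p.d.) kernel, and its cost is quadratic. The Global Alignment (GA) kernel of Cuturi et al. (2007) removes the first by summing over all alignments. It is p.d. when its local kernel $\kappa$ is *geometrically divisible* (g.d.), meaning that $\kappa/(1+\kappa)$ is p.d. Cuturi (2011) addressed the second by damping alignments far from the diagonal, which gives a faster but different kernel. He also conjectured that Laplace kernels are not g.d.

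The two issues have since been studied separately. Blondel et al. (2021) showed that $e^{-|x-y|}$ is g.d. on the line. Tanaka (2026) proved that geometric divisibility is necessary for positive definiteness. Cho & Jang (2026) found two series that violate the Cauchy–Schwarz inequality when $\kappa$ is Gaussian. On the computational side, DTW conditionally requires quadratic time (Abboud et al., 2015; Bringmann & Künnemann, 2015). Bounds of this kind pass to unnormalized soft minima by rescaling the input, as Chao et al. (2026) show for subsequence search. Fast alternatives such as that of Wu et al. (2018) again change the kernel.

These results leave open the cost of the *normalized* GA kernel, which is the quantity given to a kernel machine. We show that this cost is governed by positive definiteness, and that only two exponents occur, $3/2$ and $2$. Section 2 reviews GA kernels and states the dichotomy. Section 3 studies geometric divisibility. Section 4 proves that a band of width about $\sqrt N$ recovers a p.d. GA kernel. Section 5 gives the two matching lower bounds, and Section 6 discusses their scope.

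## 2. Review of Global Alignment Kernels

### 2.1. Alignments and Expansions

We also call time series *words*, and their entries *letters*. An alignment $\pi\in\mathcal A(n,m)$ is a path of cells from $(1,1)$ to $(n,m)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. Let $\kappa$ be symmetric, with $0<\kappa\le1$ and $\kappa(x,x)=1$. For series $\mathbf x,\mathbf y$ of lengths $n,m$, the GA kernel and its normalization are

$$k(\mathbf x,\mathbf y)=\sum_{\pi\in\mathcal A(n,m)}\prod_{(i,j)\in\pi}\kappa(x_i,y_j),\qquad \tilde k(\mathbf x,\mathbf y)=\frac{k(\mathbf x,\mathbf y)}{\sqrt{k(\mathbf x,\mathbf x)k(\mathbf y,\mathbf y)}}.$$

Dynamic programming computes $k$ with $O(1)$ operations per cell.

An *expansion* $\bar{\mathbf x}$ repeats each letter of $\mathbf x$ one or more times. Expansions are indexed by their vectors of repetition counts. For a function $0\le\chi<1$, write

$$k[\chi](\mathbf x,\mathbf y)=\sum_{|\bar{\mathbf x}|=|\bar{\mathbf y}|}\ \prod_t\chi(\bar x_t,\bar y_t).\tag{1}$$

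A pair of expansions of equal length is an alignment together with a number of repetitions of each of its cells. Hence $k[\chi]$ is the GA kernel with local kernel $\chi/(1-\chi)$ (Cuturi et al., 2007). From now on $\chi=\kappa/(1+\kappa)\le\frac12$, so that $k=k[\chi]$.

### 2.2. The Cost of Radial GA Kernels

**Definition 1.** *A radial kernel $\kappa(x,y)=f(\|x-y\|^2)$ is* regular *if $f:[0,\infty)\to(0,1]$ is continuous, twice differentiable on $(0,\infty)$, satisfies $f(0)=1$, has a logarithm computable in polynomial time, and for some $\gamma,\gamma',\lambda>0$,*

$$-f'(t)=\Theta(t^{\gamma-1}),\quad f''(t)=O(t^{\gamma-2})\quad(t\to0),\qquad -\log f(t)\sim\lambda t^{\gamma'}\quad(t\to\infty).$$

This covers the Gaussian and Laplace kernels. It also covers the kernels $e^{-\lambda\phi_\sigma}=(2e^{\|x-y\|^2/2\sigma^2}-1)^{-\lambda}$ of Cuturi (2011), whose experiments use $\lambda=1$.

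An *$\varepsilon$-evaluation* of $\tilde k$ is a number within $\varepsilon\max(1,\tilde k)$ of it. For a p.d. kernel this is additive error $\varepsilon$.

**Definition 2.** *The* exponent *of $\kappa$ is the infimum of the numbers $e$ with the following property. For all fixed $d$ and $C$, an $N^{-C}$-evaluation of $\tilde k$ can be found in time $O(N^e)$, for series of length at most $N$ in $\mathbb R^d$ with $C\log N$-bit coordinates.*

The Orthogonal Vectors (OV) problem asks whether two lists of $M$ vectors in $\{0,1\}^{\lceil c\log M\rceil}$ contain an orthogonal pair, one vector from each list. The OV Hypothesis (OVH) states that for every $\delta>0$ there is a $c$ for which no randomized algorithm solves it in time $O(M^{2-\delta})$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Theorem 1.** *Assume OVH. The exponent of a regular radial kernel is $3/2$ if the kernel is g.d. on every $\mathbb R^d$, and $2$ otherwise. The upper bounds are unconditional.*

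Theorem 1 follows from Theorems 4, 5 and 6 below. The dynamic program only adds and multiplies positive numbers, so floating point arithmetic with $O(\log N)$ bits suffices for the upper bounds.

## 3. On the Geometric Divisibility of Local Kernels

By the theorem of Schoenberg (1938), a regular $\kappa$ is g.d. on every $\mathbb R^d$ if and only if $f/(1+f)$ is completely monotone. Equivalently,

$$\chi=\tfrac12\int g_s\,d\nu(s),\qquad g_s(x,y)=e^{-s\|x-y\|^2},\tag{2}$$

for a probability measure $\nu$ on $(0,\infty)$. Completely monotone functions are log-convex. They are closed under pointwise limits and under precomposition with Bernstein functions, which are the nonnegative functions with completely monotone derivative (Schilling et al., 2012).

### 3.1. Laplace Kernels and Powers of $e^{-\phi_\sigma}$

**Theorem 2.** *There is a constant $a^*\in(1,8/5)$ such that $e^{-\lambda\|x-y\|^a}$ is g.d. on every $\mathbb R^d$ if and only if $a\le a^*$.*

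*Proof.* By scaling, the question is whether $F_\beta(t)=1/(1+e^{t^\beta})$ is completely monotone for $\beta=a/2$. The set of such $\beta>0$ is closed. It is also downward closed, since $t^\theta$ is a Bernstein function for $0<\theta\le1$.

With $z=t^\beta/2$, differentiation gives

$$t^2\big(\log(-F_\beta')\big)''=(1-\beta)(1+2\beta z\tanh z)-2\beta^2z^2/\cosh^2z .$$

At $\beta=4/5$ and $z=1$ this is less than $0.45-0.53$. Thus $-F'_{4/5}$ is not log-convex, and $a^*<8/5$.

For $a^*>1$ it suffices that $-\log F_\beta$ be a Bernstein function for some $\beta>\frac12$. Its derivative is $\beta\varphi_\beta$, where $\varphi_\beta(t)=t^{\beta-1}/(1+e^{-t^\beta})$. For $\beta\in[\frac12,\frac35]$ the denominator is bounded away from zero on the sector $|\arg t|\le2\pi/3$. Laplace inversion along the boundary $\mathcal C$ of this sector shows that $\varphi_\beta$ is the Laplace transform of $s^{-\beta}m_\beta(s)$, where

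$$m_\beta(s)=\frac1{2\pi i}\int_{\mathcal C}\frac{e^u\,u^{\beta-1}}{1+e^{-(u/s)^\beta}}\,du .$$

By dominated convergence, this real function extends continuously to the compact set $[\frac12,\frac35]\times[0,\infty]$. The partial fraction expansion of $\tanh$ gives

$$\varphi_{1/2}(t)=\frac1{2\sqrt t}+\sum_{j=1,3,5,\dots}\frac2{t+j^2\pi^2},$$

so $m_{1/2}\ge1/(2\sqrt\pi)$. Therefore $m_\beta>0$ for all $\beta$ near $\frac12$. ■

Cuturi's conjecture is thus false for $a\le a^*$, and true in sufficiently high dimension for $a>a^*$. The next lemma complements Cho & Jang (2026), who showed that $e^{-\lambda\phi_\sigma}$ fails for large $\lambda$.

**Lemma 1.** *The kernel $e^{-\lambda\phi_\sigma}$ is g.d. on every $\mathbb R^d$ if and only if $\lambda=1$.*

*Proof.* With $z=\frac12e^{-t/2\sigma^2}$ we have $f=(z/(1-z))^\lambda$. For $\lambda=1$ we get $f/(1+f)=z$. In general, by uniqueness of Laplace transforms, complete monotonicity requires the expansion of $f-f^2+\cdots$ in powers of $z$ to have nonnegative coefficients. If $\lambda$ is not an integer, the coefficient of $z^{2\lambda}$ is $-1$. If $\lambda\ge2$ is an integer, the rational function $z^\lambda/(z^\lambda+(1-z)^\lambda)$ has poles, none of them positive. By Pringsheim's theorem it has a negative coefficient. ■

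### 3.2. Two Series Witness Indefiniteness

For the quadratic lower bound we need to strengthen Tanaka's necessity theorem to Gram matrices of size two. The Gaussian case is due to Cho & Jang (2026).

**Lemma 2.** *If $\kappa$ is not g.d., then $\tilde k(\mathbf u,\mathbf v)>1$ for some words $\mathbf u,\mathbf v$.*

*Proof.* Suppose $\tilde k\le1$ everywhere. Fix a letter $o$ and set

$$\rho=2^{-1/2},\qquad r(a)=\chi(a,o)/\rho\in(0,\rho],\qquad h(a,b)=\frac{\chi(a,b)}{r(a)r(b)} .$$

Note that $h(o,\cdot)=1$. Expand words at random, independently repeating each letter $a$ exactly $j$ times with probability $(1-r(a))r(a)^{j-1}$. With $V(\mathbf x)=\prod_i r(x_i)/(1-r(x_i))$, Equation (1) becomes

$$\frac{k(\mathbf x,\mathbf y)}{V(\mathbf x)V(\mathbf y)}=\mathbb E\Big[\mathbf 1_{|\bar{\mathbf x}|=|\bar{\mathbf y}|}\prod_th(\bar x_t,\bar y_t)\Big].\tag{3}$$

For $s\in\mathbb Z$ let $Z_s(\bar{\mathbf u},\bar{\mathbf v})=\prod_th(\bar u_t,\bar v_{t+s})-1$, where the product runs over overlapping positions. Let $W(\mathbf u,\mathbf v)=\mathbb E\sum_sZ_s$. We have $|Z_s|\le\Xi(\bar{\mathbf u})\Xi(\bar{\mathbf v})$, where $\Xi(\bar{\mathbf u})=\prod_t\rho/r(\bar u_t)\ge1$. Since $\rho<1$, all the moments $\mathbb E[\Xi(\bar{\mathbf u})|\bar{\mathbf u}|^j]$ are finite. They dominate every error term below.

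*The kernel $W$ is p.d.* Fix words $\mathbf u_1,\dots,\mathbf u_J,\mathbf v_1,\dots,\mathbf v_J$. Let $m\to\infty$ and $n=m^3$, and put

$$\mathbf x=o^n\mathbf u_1o^m\mathbf u_2\cdots o^m\mathbf u_Jo^n,\qquad \mathbf y=o^n\mathbf v_1o^m\mathbf v_2\cdots o^m\mathbf v_Jo^n.$$

Let $S_j$ be the difference between the lengths of two independent expansions of $o^j$, and let $p_j=\Pr(S_j=0)$. The characteristic function of $S_j$ is nonnegative, and Fourier inversion gives

$$p_j=\Theta(j^{-1/2}),\qquad p_j\big(1-O(s^2/j)\big)\le\Pr(S_j=s)\le p_j .$$

Condition on the expansions of the $2J$ fixed words, and let $R$ be their total length. The product in (3) equals $\prod_{i,j}(1+Z^{ij})$, where $Z^{ij}$ is $Z_s(\bar{\mathbf u}_i,\bar{\mathbf v}_j)$ at the realized shift. We expand it.

- The constant term contributes $p_{n'}(1+O(R^2/n))$, where $n'=2n+(J-1)m$.
- For the term $Z^{ij}$, condition also on the expansions of the inner blocks $o^m$, of total length $R'$. Prescribing an overlapping shift and equal total lengths prescribes two independent copies of $S_n$ to values of size $O(R+R')$. After averaging, this term contributes $p_n^2(W(\mathbf u_i,\mathbf v_j)+O(m^2/n))$.
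- The remainder is at most $1+J^2$ times the product of the $2J$ factors $\Xi$, and vanishes unless two different pairs overlap. If $R<m$, these pairs share no word. Their two overlaps and the equality of lengths then constrain, in turn, the initial blocks, an inner block and the final blocks. This has probability $O(R^2p_n^2m^{-1/2})$. If $R\ge m$, the same bound follows from the first and last constraints alone.

Consequently

$$\log k(\mathbf x,\mathbf y)=\log\big(V(\mathbf x)V(\mathbf y)p_{n'}\big)+\frac{p_n^2}{p_{n'}}\Big(\sum_{i,j}W(\mathbf u_i,\mathbf v_j)+o(1)\Big).$$

The same formula holds for $(\mathbf x,\mathbf x)$ and $(\mathbf y,\mathbf y)$. The inequality $\tilde k\le1$ then gives

$$\sum_{i,j}\big(W(\mathbf u_i,\mathbf u_j)+W(\mathbf v_i,\mathbf v_j)-2W(\mathbf u_i,\mathbf v_j)\big)\ge0 .$$

Words may be repeated, and either list may be padded with $o$, for which $W(o,\cdot)=0$. So the quadratic form of $W$ is nonnegative on all integer vectors, and $W$ is p.d.

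*The kernel $\chi$ is p.d.* Write $V(\mathbf u)V(\mathbf v)W(\mathbf u,\mathbf v)=\sum_{\bar{\mathbf u},\bar{\mathbf v}}\Omega(\bar{\mathbf u},\bar{\mathbf v})$, where $\Omega=\prod_tr(\bar u_t)\prod_tr(\bar v_t)\sum_sZ_s$. Then $|\Omega|\le L\rho^L$ with $L=|\bar{\mathbf u}|+|\bar{\mathbf v}|$.

The number of expansions of $a^j$ of length $l$ is the coefficient of $z^l$ in $A(z)^j$, where $A(z)=z/(1-z)$. The map $A$ sends the disc $|z|\le0.9$ to a disc avoiding $-1$, and $z=A/(1+A)$. Hence $z$ is a uniform limit on $|z|\le 0.9$ of linear combinations of $A,A^2,\dots$. Take the same combinations of the words $a,a^2,\dots$ for every letter $a$. Since $\rho<0.9$, Cauchy's estimates show that the resulting p.d. kernels on letters converge to $\Omega(a,b)=\chi(a,b)-r(a)r(b)$. Thus $\chi$ is p.d. ■

## 4. Banded Global Alignment Kernels

In this section $\chi$ is any kernel of the form (2) on $\mathbb R^d$, and all constants are absolute.

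### 4.1. Comparing One Letter with Two

Our argument needs $\chi(a,b)\chi(a',b)$ to be an inner product between the pair $(a,a')$ and the letter $b$, with almost no increase in the norm of $b$. Narrow Gaussians achieve this. Up to a constant they dominate wide Gaussians in the p.d. order, and yet they are pointwise smaller.

**Lemma 3.** *Let $0<\eta\le e^{-2}$ and $\Lambda\ge e\,(2\log(1/\eta))^d$. There is a kernel $0\le p\le\chi$ such that the following symmetric kernel on words of length one or two is p.d.:*

$$(a,b)\mapsto(\chi+\eta p)(a,b),\qquad(aa',b)\mapsto\chi(a,b)\chi(a',b),\qquad(aa',bb')\mapsto\Lambda\,p(a,b)p(a',b').$$

*Proof.* Let $K=\log(1/\eta)$ and $p=\frac12\int g_{Ks}\,d\nu(s)$. The spectral density of $g_s$ is $\mu_s(\omega)=(4\pi s)^{-d/2}e^{-\|\omega\|^2/4s}$. For $s,t>0$ define elements of $L^2(\mathbb R^d\times\mathbb R^d)$ by

$$U_{aa'}=e^{i\omega\cdot a+i\omega'\cdot a'}\sqrt{\mu_{Ks}(\omega)\mu_{Kt}(\omega')},\qquad V_b=\frac{e^{i(\omega+\omega')\cdot b}\,\mu_s(\omega)\mu_t(\omega')}{\sqrt{\mu_{Ks}(\omega)\mu_{Kt}(\omega')}} .$$

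Then $\langle U_{aa'},V_b\rangle=g_s(a,b)g_t(a',b)$, and the Gram kernel of $U$ is $g_{Ks}\otimes g_{Kt}$. With $c=2-1/K$ we have $\mu_s^2/\mu_{Ks}=(K/c)^{d/2}\mu_{s/c}$. So the Gram kernel of $V$ is $(K/c)^dg_u$, where $u=(s+t)/c$.

Suppose $s\ge t$, so that $s/2\le u\le2s/c$, and let $\theta=1/(2K-2)\le1/K$. Since $c/2=1-\theta+\theta/K$ and $K^\theta\le2$,

$$\mu_u\le2^d\mu_s^{1-\theta}\mu_{Ks}^\theta\le2^d\eta^{-\theta}(\mu_s+\eta\mu_{Ks})\le e\,2^d(\mu_s+\eta\mu_{Ks}).$$

For either ordering of $s$ and $t$, the kernel $g_s+g_t+\eta(g_{Ks}+g_{Kt})$ therefore exceeds the Gram kernel of $V/\sqrt\Lambda$ by a p.d. kernel. Add this difference to the joint Gram kernel of $V/\sqrt\Lambda$ and $\sqrt\Lambda\,U$, and integrate against $\frac14d\nu(s)d\nu(t)$. ■

### 4.2. Series of Different Lengths

Cuturi (2011, §3.1) studied the effect of unequal lengths at infinite bandwidth, where $k$ is a Delannoy number. The next bound holds for all series and all bandwidths. Its proof applies Cauchy–Schwarz after an exponential reweighting, a standard way to obtain off-diagonal decay.

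**Theorem 3.** *Let $N\ge2$ and $\Lambda=e\,(4\log N)^d$. There is an absolute constant $c>0$ such that all series of lengths $n,m\le N$ satisfy*

$$\tilde k(\mathbf x,\mathbf y)\le2\exp\Big(-\frac{c\,(n-m)^2}{\Lambda N}\Big).$$

*Proof.* We begin with two facts. First, for $0\le h\le\frac12$ the local kernel associated with $(1+h)\chi$ is $\kappa(1+h)/(1-h\kappa)\le e^{3h}\kappa$. A self-alignment has fewer than $2N$ cells, so

$$k[(1+h)\chi](\mathbf x,\mathbf x)\le e^{6hN}k(\mathbf x,\mathbf x).\tag{4}$$

Second, expand a series twice, giving weight $ab^{r-1}$ to each letter that is repeated $r$ times in the second round. With $w=az/(1-bz)$, the total weight of the ways in which an original letter ends up repeated $j$ times is

$$[z^j]\,\frac w{1-w}=a(a+b)^{j-1}.\tag{5}$$

*A kernel on words.* Assume $n\ge m$. Let $1/N\le\beta\le\frac14$, with $\beta^2\Lambda$ below a small absolute constant, and put $\alpha=1-\beta$. Take $p$ from Lemma 3 with $\eta=\beta^2$. Define a symmetric nonnegative kernel on nonempty words by

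$$\Gamma(\mathbf u,\mathbf v)=\begin{cases}\big(\chi+\beta^2p+\sum_{r\ge3}\beta^{r-1}\chi^r\big)(u_1,v_1)&|\mathbf u|=|\mathbf v|=1,\\ \beta^{r-1}\prod_i\chi(u_i,v_1)&|\mathbf u|=r\ge2,\ |\mathbf v|=1,\\ \beta^2\Lambda\,p(u_1,v_1)p(u_2,v_2)&|\mathbf u|=|\mathbf v|=2,\\ \beta^{r-1}\prod_i\chi(u_i,v_i)&|\mathbf u|=|\mathbf v|=r\ge3,\end{cases}$$

and by $\Gamma=0$ when the lengths differ and both exceed one.

The kernel $\Gamma$ is a sum of p.d. kernels. The first is that of Lemma 3, with words of length two scaled by $\beta$. The others are, for each $r\ge3$, the kernel $\beta^{r-1}\chi^{\otimes r}$ on words of length $r$ or $1$, where a single letter $b$ is read as $b^r$.

*Cauchy–Schwarz.* A *cutting* of a series is an expansion divided into consecutive nonempty words $\mathbf u^1,\dots,\mathbf u^L$. Compare two cuttings by $\prod_l\Gamma(\mathbf u^l,\mathbf v^l)$ if they have equally many words, and by $0$ otherwise. This is a p.d. kernel on cuttings.

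Give a cutting of $\mathbf x$ into $L$ words the weight $\alpha^L$. Give a cutting of $\mathbf y$ the weight $1$ if all its words are single letters, and $0$ otherwise. Let $S_{\mathbf{xy}},S_{\mathbf{xx}},S_{\mathbf{yy}}$ be the corresponding weighted sums of the kernel. All terms are nonnegative, so Cauchy–Schwarz and monotone convergence give $S_{\mathbf{xy}}^2\le S_{\mathbf{xx}}S_{\mathbf{yy}}$.

On single letters, $\chi\le\Gamma\le(1+2\beta^2)\chi$. In $S_{\mathbf{xy}}$, matching a word of length $r$ with a letter of $\bar{\mathbf y}$ amounts to repeating that letter $r$ times, with weight $\alpha\beta^{r-1}$. Since $\alpha+\beta=1$, Equations (5) and (4) give

$$S_{\mathbf{xy}}\ge\alpha^mk(\mathbf x,\mathbf y),\qquad S_{\mathbf{yy}}\le e^{12\beta^2N}k(\mathbf y,\mathbf y).\tag{6}$$

*The sum $S_{\mathbf{xx}}$.* Here each matched pair of words has weight $\alpha^2\Gamma$. Split every pair of lengths $(r,r)$, $r\ge2$, into $r$ pairs of single letters. The original cuttings are recovered by recording, at each pair of single letters, whether it begins a split pair and of what length. Since $p\le\chi$, we obtain an upper bound by allowing only the lengths $(1,1)$, $(r,1)$ and $(1,r)$, and giving pairs of single letters the weight $(1+\delta)\alpha^2\chi$, where

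$$\delta=2\beta^2+\frac{\beta^2\Lambda}{\alpha^2}+\sum_{r\ge3}\Big(\frac\beta{\alpha^2}\Big)^{r-1}=O(\beta^2\Lambda).$$

Now, in each pair of lengths $(r,1)$ or $(1,r)$, repeat the lone letter $r$ times. This maps the remaining pairs of cuttings to pairs of double expansions of equal length. The map is injective, because the letters repeated in the second round identify the long words opposite them.

Set $a=(1+\delta)\alpha$ and $b=\beta/a$ in (5). Apart from its factors $\chi$, a pair of lengths $(r,1)$ then receives the weight $a^{r+1}b^{r-1}=(1+\delta)^2\alpha^2\beta^{r-1}$. This is at least its previous weight, for every $r\ge1$. Since $a+b\le1+\delta+\beta^2/\alpha\le1+2\delta$,

$$S_{\mathbf{xx}}\le a^{2n}\,k[(1+2\delta)^2\chi](\mathbf x,\mathbf x)\le\alpha^{2n}e^{O(\delta N)}k(\mathbf x,\mathbf x).\tag{7}$$

Combining (6) and (7) gives $\tilde k\le\exp(-\beta(n-m)+C\beta^2\Lambda N)$. Choose $\beta=(n-m)/(2C\Lambda N)$, enlarging $C$ so that the upper constraints on $\beta$ hold. This proves the theorem with $c=1/(4C)$ when $\beta\ge1/N$. When $\beta<1/N$, the claimed bound exceeds $1$ and holds because $k$ is p.d. ■

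### 4.3. The Sakoe–Chiba Band

Let $k_T$ be the sum defining $k$, restricted to alignments inside the band $|i-j|<T$ of Sakoe & Chiba (1978). It is computed in $O(NT)$ operations.

**Theorem 4.** *With the notation of Theorem 3,*

$$0\le k(\mathbf x,\mathbf y)-k_T(\mathbf x,\mathbf y)\le12N\,e^{-cT^2/(\Lambda N)}\sqrt{k(\mathbf x,\mathbf x)k(\mathbf y,\mathbf y)} .$$

*Hence an $\varepsilon$-evaluation of $\tilde k$ takes $O\big(N^{3/2}(4\log N)^{d/2}\sqrt{\log(N/\varepsilon)}\big)$ arithmetic operations and evaluations of $\kappa$.*

*Proof.* An alignment that leaves the band visits one of the at most $2N$ cells with $|i-j|=T$. The alignments through $(i,j)$ have total weight

$$k(\mathbf x_{\le i},\mathbf y_{\le j})\big(k(\mathbf x_{>i},\mathbf y_{\ge j})+k(\mathbf x_{\ge i},\mathbf y_{>j})+k(\mathbf x_{>i},\mathbf y_{>j})\big),$$

where the empty word has kernel value $1$ with itself and $0$ with other words. Apply Theorem 3 to the prefixes and Cauchy–Schwarz to the suffixes.

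If $\mathbf x'$ is $\mathbf x_{\ge i}$ or $\mathbf x_{>i}$, then $k(\mathbf x_{\le i},\mathbf x_{\le i})\,k(\mathbf x',\mathbf x')\le k(\mathbf x,\mathbf x)$. This follows by concatenating alignments, using $\kappa(x_i,x_i)=1$. The same holds for $\mathbf y$, and the inequality of the theorem follows.

Choose $T$ so that $12Ne^{-cT^2/(\Lambda N)}\le\varepsilon/2$. Applying the inequality to $(\mathbf x,\mathbf y)$, $(\mathbf x,\mathbf x)$ and $(\mathbf y,\mathbf y)$ shows that the normalized value of $k_T$ is within $\varepsilon$ of $\tilde k$. ■

## 5. Lower Bounds

### 5.1. The Exponent 3/2 Is Optimal

**Theorem 5.** *Assume OVH and let $\kappa$ be regular. For every $\delta>0$ there are $d$ and $C$ such that $N^{-C}$-evaluation of $\tilde k$ in $\mathbb R^d$ is impossible in time $O(N^{3/2-\delta})$.*

Encoding OV in an accurate kernel sum is an idea of Backurs et al. (2017). Here the dimension is constant, and the series must be similar enough for $\tilde k$ to be non-negligible. We therefore encode vectors in the frequencies of faint oscillations around a constant series.

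Let $X_1,\dots,X_\ell$ be signals $\{1,\dots,n\}\to[-1,1]$ with disjoint supports, and likewise $Y_1,\dots,Y_\ell$. For $\pi$ uniform in $\mathcal A(n,n)$, define

$$Q=\mathbb E_\pi\prod_{l=1}^\ell\ \sum_{(i,j)\in\pi}X_l(i)Y_l(j).$$

**Lemma 4.** *For fixed $\ell$, one can find $Q$ within $o(n^{-\ell-1})$ from $2^\ell$ evaluations of $\tilde k$ in $\mathbb R^{\ell+1}$, with accuracy $n^{-O(1)}$ and $O(\log n)$-bit coordinates.*

*Proof.* Take $t=n^{-\Theta(1)}$ to be a power of $\frac14$ with $\zeta=t^{\min(\gamma,1)}\le n^{-2\ell-3}$. Round the signals within $\zeta$, without enlarging their supports. This changes $Q$ by $O(n^\ell\zeta)$. For $\sigma\in\{\pm1\}^\ell$ put

$$x_i^\sigma=\big(0,\,t\sigma_1X_1(i),\dots,t\sigma_\ell X_\ell(i)\big),\qquad y_j=\big(\sqrt t,\,tY_1(j),\dots,tY_\ell(j)\big).$$

All squared distances between the two series lie in $[t,t+4t^2]$, and each depends on at most one sign $\sigma_l$. Let $\lambda=-2t^2f'(t)=\Theta(t^{\gamma+1})$. The mean value theorem gives

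$$\kappa(x_i^\sigma,y_j)=A_{ij}+\sigma_lB_{ij},\qquad A_{ij}=1+O(\zeta),\qquad B_{ij}=\lambda X_l(i)Y_l(j)\big(1+O(\zeta)\big).$$

Along an alignment, the product over the cells that depend on $\sigma_l$ has odd part $\sigma_l\lambda\big(\sum_{(i,j)\in\pi}X_l(i)Y_l(j)+O(n^2\zeta)\big)$.

Sign changes are isometries, so $k(\mathbf x^\sigma,\mathbf x^\sigma)$ does not depend on $\sigma$. Both it and $k(\mathbf y,\mathbf y)$ equal $|\mathcal A(n,n)|(1+O(n\zeta))$. Therefore

$$2^{-\ell}\sum_\sigma\sigma_1\cdots\sigma_\ell\ \tilde k(\mathbf x^\sigma,\mathbf y)=\lambda^\ell\big(Q+O(n^{\ell+1}\zeta)\big).$$

Since $\lambda^\ell\ge n^{-O(1)}$ and these values of $\tilde k$ are at most $2$, the claim follows. ■

*Proof of Theorem 5.* Take an OV instance, and let $q=\lceil M^\xi\rceil$ for a small $\xi>0$ depending only on $\delta$. Divide the coordinates into a constant number $h$ of groups of at most $\log_2q$ coordinates. The $l$-th group $u^l$ of a vector $u$ can then be read as an integer below $q$. Put $\ell=h+1$ and

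$$\nu_l(u)=4^lq+u^l\quad(l\le h),\qquad\nu_\ell(u)=\nu_1(u)+\dots+\nu_h(u).$$

For $l\le h$ we have $\nu_l>2(\nu_1+\dots+\nu_{l-1})$. It follows that

$$\text{no signed sum of a nonempty proper subset of }\nu_1(u),\dots,\nu_\ell(u)\text{ vanishes.}\tag{8}$$

*Gadgets.* Let $b=q^8$, let $P$ be a large constant, and let $B=P(b-1)$. Let $w$ be the $P$-fold convolution of the uniform distribution on $\{0,\dots,b-1\}$. The *packet* of an integer $\nu$ is the signal $w(j)(e^{i\omega j}+e^{-i\omega j})$, $0\le j\le B$, with frequency $\omega=\nu q^{-6}$.

A gadget consists of $\ell$ consecutive slots of length $B+1$. Slot $l$ is written into $X_l$ for the first list and into $Y_l$ for the second.

- For $u$ in the first list, slot $l$ holds the packet of $\nu_l(u)$.
- For $v$ in the second list, slot $l\le h$ holds the sum of the packets of $4^lq+z$ over all bit patterns $z$ orthogonal to $v^l$. Slot $\ell$ holds the sum of the packets of all possible values of $\nu_\ell$, of which there are at most $hq$.

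Since $w\le1/b$, the signals are bounded by $1$ for large $q$.

In the middle third of $\{1,\dots,n\}$, mark $\Theta(\sqrt n/\log n)$ *zones* of length $\lfloor\sqrt n\rfloor$, separated by at least $\sqrt n\log n$. A zone accommodates $g=\Theta(\sqrt n/q^{16})$ gadgets separated by at least $q^{16}$. Split each list into batches of at most $g$ vectors, and give every pair of batches its own zone. This requires

$$n=\Theta\big((M^2q^{32}\log M)^{2/3}\big)=M^{4/3+O(\xi)}.$$

We claim that $Q\ge n^{-\ell}$ if there is an orthogonal pair, and that $|Q|\le n^{-\ell-1}$ otherwise. With Lemma 4, an $O(N^{3/2-\delta})$ algorithm with $\delta<\frac12$ would then solve OV in time $M^{2-4\delta/3+O(\xi)}\le M^{2-\delta}$ for every $c$, contradicting OVH.

*An integral formula.* The number of paths with displacement $(i,j)$ is the Delannoy number $D(i,j)=\sum_r2^r\binom ir\binom jr$ (Sulanke, 2003). Let $\varrho=2-\sqrt2$ and $a(\theta)=1-\varrho+\varrho e^{i\theta}$. Integrating over the uniform probability measure on $[-\pi,\pi]$,

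$$G(s,s'):=\frac{D(s,s')}{(1+\sqrt2)^{s+s'}}=\int a^s\,\bar a^{s'} .$$

This is also the probability that independent binomial variables with parameters $(s,\varrho)$ and $(s',\varrho)$ coincide. Note that $1-|a|^2=|1-a|^2/\sqrt2$.

Expand $G(n-1,n-1)\,Q$ by choosing, for each $l$ and on each side, one slot and one signed frequency in it. There are at most $n^{3\ell}$ terms. A term vanishes unless the indices $l$ occur in the same temporal order on both sides. In that order, let $\omega_1,\dots,\omega_\ell$ be the signed frequencies on the first side. Let $s_0,\dots,s_\ell$ be the successive distances between position $1$, the chosen slots and position $n$. Use primes for the second side.

The number of alignments through $\ell$ given cells is a product of $\ell+1$ Delannoy numbers. With independent variables $a_r=a(\theta_r)$, the term therefore equals $\int F\,\overline{F'}$, where

$$F=\prod_{r=0}^\ell a_r^{s_r}\prod_{r=1}^\ell H_{\omega_r}(a_{r-1},a_r),\qquad H_\omega(a,a')=\Big(\frac1b\sum_{j=0}^{b-1}(e^{i\omega}a)^j\,a'^{\,b-1-j}\Big)^P.$$

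Summing the geometric series gives

$$|H_\omega(a,a')|\le\min\Big(1,\ \frac2{b\,|e^{i\omega}a-a'|}\Big)^P.\tag{9}$$

*Negligible terms.* Call a term negligible if its modulus is at most $(2/q)^P$. Fix $P$ so that $n^{3\ell}(2/q)^P\le n^{-\ell-2}$.

If the first slots on the two sides lie in different zones, Hoeffding's inequality bounds the first factor $G$ by $e^{-\Omega(\log^2n)}$. The other factors $G$ are at most $1$ and $w$ has mass $1$, so the term is negligible.

If a term is not negligible, then at some point every factor of $F$ and $F'$ exceeds $(2/q)^P$ in modulus. At that point (9) gives

$$|e^{i\omega_r}a_{r-1}-a_r|\le q^{-7},\qquad|e^{i\omega'_r}a_{r-1}-a_r|\le q^{-7}.$$

Moreover $|1-a_r|\le q^{-7}$ whenever $\max(s_r,s_r')\ge q^{16}$. Call such an index $r$ *long*. The indices $0$ and $\ell$ are long, and hence all $|a_r|\ge\frac12$.

All frequencies are multiples of $q^{-6}$ of size $O(q^{-5})$. These inequalities therefore force $\omega_r=\omega_r'$ for every $r$, and $\omega_1+\dots+\omega_r=0$ for every long $r$. By (8), no index $0<r<\ell$ is long.

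So the slots come from a single gadget $u$ and a single gadget $v$ in the same zone, and their signed frequencies agree and sum to zero. Call any term of this form a *main term*. By construction, main terms exist if and only if there is an orthogonal pair.

*Main terms.* A main term equals $\int a_0^{s_0}\bar a_0^{s_0'}a_\ell^{s_\ell}\bar a_\ell^{s_\ell'}\,J(\theta_0,\theta_\ell)$, where

$$J(\theta_0,\theta_\ell)=\int_{\theta_1,\dots,\theta_{\ell-1}}\ \prod_{r=1}^{\ell-1}|a_r|^2\prod_{r=1}^\ell|H_{\omega_r}(a_{r-1},a_r)|^2 .$$

Put $\Omega_r=\omega_1+\dots+\omega_r$, so that $\Omega_\ell=0$. Suppose $\theta_0=\theta_\ell=0$, and that each other $\theta_r$ is within $c_0/b$ of $\Omega_r/\varrho$, for a small constant $c_0$. Then $a_r=e^{i\Omega_r}+O(c_0/b+q^{-10})$, and every $|H_{\omega_r}|\ge2^{-P}$. Thus $J(0,0)=\Omega(b^{1-\ell})$.

The derivatives of $|H_\omega|^2$ in its two angles are $O(b)$. By (9), its integral over either angle is $O(1/b)$, uniformly in the other. To bound $\partial J/\partial\theta_0$, integrate $\theta_1,\dots,\theta_{\ell-1}$ in this order. To bound $\partial J/\partial\theta_\ell$, use the reverse order. Both derivatives are $O(b^{2-\ell})$, so

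$$J(\theta_0,\theta_\ell)=J(0,0)\big(1+O(b|\theta_0|+b|\theta_\ell|)\big).$$

Since $|a(\theta)|\le e^{-\Omega(\theta^2)}$, the main term equals

$$J(0,0)\Big(G(s_0,s_0')\,G(s_\ell,s_\ell')+O(bn^{-3/2})\Big).$$

The four distances lie in $[n/4,n]$, and $|s_0-s_0'|=|s_\ell-s'_\ell|\le\sqrt n$. By the local limit theorem, both factors $G$ are $\Omega(n^{-1/2})$. As $b=o(\sqrt n)$, every main term has real part $\Omega(b^{1-\ell}/n)$, which is much larger than $n^{-\ell}$.

The negligible terms total at most $n^{-\ell-2}$, and $G(n-1,n-1)=\Theta(n^{-1/2})$. This proves the claim. ■

### 5.2. Indefinite GA Kernels Require Quadratic Time

**Theorem 6.** *Assume OVH, and let $\kappa$ be regular and not g.d. on some $\mathbb R^{d_0}$. Then there is a fixed $d$ such that, for every $\delta>0$, even $\frac13$-evaluation of $\tilde k$ in $\mathbb R^d$ is impossible in time $O(N^{2-\delta})$.*

We first build a hard instance on which $\tilde k$ is exponentially small, and then magnify it with Lemma 2. In this instance a path can move between two free lanes only at an orthogonal pair. That device is familiar from Bringmann (2014) and Boneh et al. (2026). Our version also controls the number of nearly optimal paths.

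*Proof.* Take an OV instance in dimension $h$. Each letter consists of a tag and its position modulo $6$. The tags of $\mathbf y$ are

$$*\ \ \mathsf S\ \ \cdots\ \langle\,v_1\cdots v_h\,\rangle\ \cdots\ \ \mathsf T\ \ *,$$

with one bracketed block for each $v$ in the second list. Zeros are inserted between blocks so that every $\langle$ has position $0$ modulo $6$. Let $m$ be the length of $\mathbf y$.

The tags of $\mathbf x$ are $m$ zeros, a block $\langle\,0\,u_1\cdots u_h\,0\,\rangle$ for each $u$ in the first list, and $m$ zeros. Zeros are inserted so that every $\langle$ has position $1$ modulo $6$. The length of $\mathbf x$ is $n=O(M\log M)$.

The *class* of a cell $(i,j)$ is $i-j$ modulo $6$. All cells in the columns $*$ are *allowed*. Column $\mathsf S$ allows only class $0$, and column $\mathsf T$ only class $4$. In the other columns the rule is as follows.

| Class | The cell is allowed |
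|---|---|
| 0 or 4 | always |
| 1 | if both tags are $\langle$ |
| 2 | unless both tags are $1$ |
| 3 | if both tags are $\rangle$ |
| 5 | never |

A *defect* of an alignment is a forbidden cell or a step $(0,1)$. An alignment without defects must climb from class $0$ to class $4$ by steps $(1,0)$. It crosses class $1$ at the opening brackets of some $u$ and $v$, and enters class $2$ at once. It cannot leave class $2$ before the closing bracket of $v$, so it compares $u_l$ with $v_l$ for every $l$. Hence $u\perp v$. Conversely, an orthogonal pair gives such an alignment, because the columns $*$ absorb the required offset.

Class $5$ is forbidden, so outside the columns $*$ there are $O(1)$ steps $(1,0)$ between consecutive defects. An alignment with $r\ge1$ defects thus consists of $O(r)$ straight segments, and there are $n^{O(r)}$ such alignments.

*Embedding.* Both alphabets have constant size. Map the letters of $\mathbf x$ to distinct standard basis vectors. Map each letter of $\mathbf y$ to a $0/1$ vector with exactly $K$ ones, for a constant $K\ge2$. Its ones mark the letters of $\mathbf x$ allowed with it, together with at least one private coordinate. Multiply all vectors by an integer $R$.

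The squared distances are $(K-1)R^2$ for allowed cells, $(K+1)R^2$ for forbidden cells, and at least $2R^2$ for distinct letters of the same series. Put $w=f((K-1)R^2)$. For any constant $C_0$, regularity lets us choose $R^{2\gamma'}=\Theta(\log n)$ so that

$$n^{-O(1)}\le w\le n^{-C_0},\qquad f((K+1)R^2)\le n^{-C_0}w,\qquad\sup_{t\ge2R^2}f(t)\le n^{-C_0}.$$

An alignment has $n$ cells, plus one for each step $(0,1)$. With $r$ defects its weight is thus at most $w^nn^{-C_0r}$. For large $C_0$ we obtain $k(\mathbf x,\mathbf y)\ge w^n$ if there is an orthogonal pair, and $k(\mathbf x,\mathbf y)\le w^n/n$ otherwise.

Consecutive letters differ. In a self-alignment, each non-diagonal step therefore touches a cell with unequal letters. The same counting shows that $k(\mathbf x,\mathbf x)$ and $k(\mathbf y,\mathbf y)$ lie in $[1,2]$.

*Magnification.* Lemma 2 gives fixed words $\mathbf u,\mathbf v$ with $\mu=\tilde k(\mathbf u,\mathbf v)>1$. By continuity we may take their coordinates to be dyadic. Choose $j=O(n\log n)$ with $4\le\mu^jw^n\le8\mu$. Choose a point $\#$, with $O(\log n)$-bit coordinates, whose local kernel with every other letter is at most $e^{-n^2}$. Set

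$$\mathbf x'=\mathbf x(\#\mathbf u)^j,\qquad\mathbf y'=\mathbf y(\#\mathbf v)^j .$$

These series have length $N=O(M\log^2M)$ and lie in a fixed dimension.

An alignment that pairs $\#$ only with $\#$ must match the separators one to one and in order. Such alignments have total weight $k(\mathbf x,\mathbf y)\,k(\mathbf u,\mathbf v)^j\ge e^{-O(n\log n)}$. All others together weigh at most $9^Ne^{-n^2}$. The same argument applies to the two self-kernels, so

$$\tilde k(\mathbf x',\mathbf y')=(1+o(1))\,\mu^j\,\tilde k(\mathbf x,\mathbf y).$$

This is at least $1$ if there is an orthogonal pair, and $O(1/n)$ otherwise. A $\frac13$-evaluation distinguishes the two cases. ■

## 6. Discussion

Geometric divisibility was introduced to guarantee positive definiteness, and Theorem 1 shows that it also decides the cost of the kernel. Under OVH, the standard local kernels have the following exponents.

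| Local kernel | Exponent $3/2$ | Exponent $2$ |
|---|---|---|
| $e^{-\lambda\phi_\sigma}$ | $\lambda=1$ | $\lambda\ne1$ |
| $e^{-\lambda\Vert x-y\Vert^a}$ | $a\le a^*$, including $a=1$ | $a>a^*$, including $a=2$ |

The guarantee of Theorem 4 is additive. A banded Gram matrix on $p$ series is within $p\varepsilon$ of the exact one in operator norm, so a ridge of that size makes it p.d. Relative accuracy is obtained by replacing $\varepsilon$ with $\varepsilon e^{-\Delta}$, where $\Delta=-\log\tilde k$ is the soft-DTW divergence of Blondel et al. (2021). This multiplies the cost by $O(\sqrt{1+\Delta})$.

Theorem 3 also limits what these kernels can compare. The rule of thumb that lengths may differ by a factor of two, observed by Cuturi (2011) on short series, does not persist. In fixed dimension, $\tilde k$ is negligible at every bandwidth once the lengths differ by more than $\sqrt N$ times a power of $\log N$.

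Our results are asymptotic, and we report no experiments. Three questions remain open. The factor $(4\log N)^{d/2}$ makes Theorem 4 uninformative in high dimension. Theorem 5 lets $d$ and the accuracy depend on $\delta$, so it does not exclude faster algorithms for univariate series or at constant accuracy. Finally, we have not determined the exact value of $a^*$.
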